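# A ONE-DIMENSIONAL COMPLEX HEAT EQUATION WITH A GRADIENT CONSTRAINT ON THE TIME DERIVATIVE CAN HAVE NO SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality associated with $\tau_0u_t-(1+i\beta)u_{xx}=f$, $\tau_0>0$, and the constraint $|u_{xt}|\le1$, for a complex-valued function on an interval with zero initial and boundary values. For $\beta=0$ it is uniquely solvable. For every $\beta\ne0$ we construct arbitrarily small forces for which it has no solution on any initial time interval. These forces vanish at $t=0$ and are Hölder continuous in time with every exponent below $1/2$, and no such example exists with an exponent above $1/2$. Hence, in the theory of Kenmochi, Shirakawa and Yamazaki, compactness of the perturbation cannot be replaced by smallness, even for constant coefficients and a fixed pointwise gradient constraint. For $\beta\neq0$ we deduce that controls without a state are dense among the controls of their singular control problem that vanish at $t=0$, and that the viscous approximate states of these controls have no subsequence converging strongly in $L^2(0,T;H^1_0)$.

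AMS Subject Classification: 35K86, 35A01, 49J20.
Keywords: doubly nonlinear, gradient constraint, non-existence, non-symmetric operator, singular optimal control.

## 1 Introduction

The subject of this paper is the solvability of a parabolic variational inequality whose constraint acts on the gradient of the velocity.

Let $\Omega:=(0,1)$, $0<T<\infty$ and $Q:=\Omega\times(0,T)$. We regard $\mathbb C$ as the Euclidean plane with scalar product $z\cdot z':=\operatorname{Re}(z\overline{z'})$. We use the real Hilbert spaces $H:=L^2(\Omega;\mathbb C)$ and $V:=H^1_0(\Omega;\mathbb C)$, with $|z|_V:=|z_x|_H$, and the convex set
$$K_0:=\{z\in V\ ;\ |z_x|\le1\text{ a.e. in }\Omega\}.$$

N. Kenmochi–K. Shirakawa–N. Yamazaki [8, 9] developed an existence theory, and an approximation theory for optimal control, for inclusions
$$\partial_*\psi(u'(t))+\partial_*\varphi(u(t))+g(u(t))\ni f(t)\quad\text{in }V^*,\tag{1.1}$$
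in which the operators may also depend on time and on the unknown. There $\partial_*\varphi$ is linear, symmetric and coercive. The perturbation $g:V\to V^*$ is Lipschitz, and by assumption $(g1)$ of [9] it maps weakly convergent sequences to strongly convergent ones. Their model problems constrain $\nabla u_t$ pointwise. In the one of Navier–Stokes type, $g$ is the skew-symmetric convection term.

The viscous problems used in [9] are well posed without $(g1)$. It is therefore natural to ask whether $(g1)$ can be replaced by smallness of the Lipschitz constant, at least for the gradient constraint, which gives a pointwise bound on $\nabla u$. We test this on the following problem, where $\tau_0>0$, $\beta\in\mathbb R$ and $b:=1+i\beta$:
$$\begin{cases}u_t(t)\in K_0,\qquad u(0)=0,\\[2pt] \displaystyle\tau_0\int_\Omega u_t\cdot(u_t-z)\,dx+\int_\Omega bu_x\cdot(u_{xt}-z_x)\,dx\le\langle f,u_t-z\rangle,\quad\forall z\in K_0.\end{cases}\tag{1.2}$$
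This is a two-component version of [9, Application 1] with constant coefficients. It has the form (1.1) with
$$\psi(z)=\frac{\tau_0}2|z|_H^2+I_{K_0}(z),\qquad\varphi(z)=\frac12|z|_V^2,\qquad g(z)=-i\beta z_{xx}.$$
The operator $g$ is linear and skew-symmetric, with norm $|\beta|$. All assumptions of [9, Section 2] other than $(g1)$ hold.

Doubly nonlinear inclusions have been studied by, among others, P. Colli–A. Visintin [6], P. Colli [5] and A. Mielke–R. Rossi–G. Savaré [11]. Non-potential perturbations were treated by G. Akagi [2] and A. Bacho–E. Emmrich–A. Mielke [3]. The existence proofs in these works rely on a potential structure or on compactness properties that (1.2) lacks when $\beta\ne0$. For velocity constraints, S. Adly–T. Haddad–L. Thibault [1] proved existence without compactness, for symmetric operators. When the constraint is imposed on $u$ instead of $u_t$, symmetry is not needed (cf. J.-L. Lions [10]).

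Failure of uniqueness for doubly nonlinear inclusions is well known; see [8, Example 3.1] and the discussion by C. Orrieri–L. Scarpa–U. Stefanelli [12]. P. Ballard [4] showed that arbitrarily small Coulomb friction, which is a non-symmetric effect, can destroy uniqueness in a quasi-static problem. Failure of existence is known for abstract differential equations in Banach spaces (A. N. Godunov [7]) and for strong solutions of stochastic equations (B. S. Tsirelson [14]). From these examples we borrow the idea of stages accumulating at the initial time. In (1.2), however, the operators and the constraint are prescribed, and only the force can be chosen. We know of no earlier non-existence result for such a problem.

Our contributions are the following:

(a) For every $\tau_0>0$ and $\beta\ne0$, problem (1.2) has no local solution for certain arbitrarily small Hölder continuous forces vanishing at $t=0$.

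(b) For forces vanishing at $t=0$, the critical Hölder exponent in time for local solvability is $1/2$. The endpoint itself is not decided.

(c) For $\beta\neq0$, the cost functional of [9] is not finite on the control space, and the convergence results [9, Propositions 4.1 and 5.2(I)] fail.

The mechanism is as follows. A rotating force amplifies one component of any small, rapidly oscillating perturbation of $u_x$ and damps the other. Switching the force almost off for a short time then turns the amplified component into a pattern of signs. We repeat these operations in stages accumulating at $t=0$. The term $\tau_0u_t$ forces earlier patterns to oscillate on ever finer scales. On the other hand, each stage passes on almost the same pattern that it receives. No measurable function has both properties.

Section 2 states the main result (Theorem 2.1) and its counterpart (Proposition 2.2), which give (a) and (b). Section 3 analyses the two operations. The force is constructed in Section 4, and non-existence is proved in Section 5. Section 6 treats (c).

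### Notation

We write $\|\cdot\|$ for the $L^\infty$-norm in space, $|B|$ for Lebesgue measure, and $\operatorname{Var}$ for total variation. We put $\operatorname{sgn}0:=1$. Unless otherwise stated, $C$ denotes constants depending only on $\beta$, and $O(r)$ denotes a function with norm $\|\cdot\|$ at most $Cr$.

For $k\in\mathbb N$ let $\Omega_k:=(0,k)$, with variable $y$. The intervals $(l-1,l)$, $1\le l\le k$, are called cells. Oscillation is measured by the weak norms
$$[Z]_l:=\sup\Big\{\Big|\int_IZ\,dy\Big|\ ;\ I\subset(l-1,l)\text{ an interval}\Big\},\qquad[Z]:=\max_l\,[Z]_l.$$
Clearly $[Z]_l\le|Z|_{L^2(l-1,l)}\le\|Z\|$. Integration by parts gives
$$[\eta Z]\le C(\|\eta\|+\|\eta_y\|)[Z]\tag{1.3}$$
for Lipschitz functions $\eta$ whose values are scalars or real matrices.

## 2 Solvability of (1.2)

**Definition 2.1.** Let $f\in L^2(0,T;V^*)$ and $0<T'\le T$. A solution to $CP(f)$ on $[0,T']$ is a function $u\in W^{1,2}(0,T';V)$ that satisfies (1.2) for a.a. $t\in(0,T')$.

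This is the notion of solution of [9, Definition 2.1]. The symmetric case is covered by that paper.

**Proposition 2.1** (cf. [9, Proposition 2.1 and Remark 3.1]). *If $\tau_0>0$ and $\beta=0$, then $CP(f)$ has exactly one solution on $[0,T]$ for each $f\in L^2(0,T;V^*)$.*

Let $C^{2\alpha,\alpha}(\overline Q)$ be the space of functions that are Hölder continuous with exponent $2\alpha$ in $x$ and $\alpha$ in $t$. Our main result is the following.

**Theorem 2.1.** *Let $\tau_0>0$ and $\beta\ne0$. There are functions $f_m:\overline Q\to\mathbb C$, $m\in\mathbb N$, with $f_m(\cdot,0)=0$ and the following properties.*

(I) *For all $0<\alpha<1/2$ and $1\le p<\infty$, we have $f_m\in C^{2\alpha,\alpha}(\overline Q)\cap W^{1,p}(0,T;V^*)$, and $f_m\to0$ in both spaces as $m\to\infty$.*

(II) *For every $m$ and every $T'\in(0,T]$, problem $CP(f_m)$ has no solution on $[0,T']$.*

Replacing $u$ and $f$ by $\tau_0^{-1}u(x,\tau_0t)$ and $\tau_0^{-1}f(x,\tau_0t)$ reduces (1.2) to the case $\tau_0=1$. Complex conjugation changes the sign of $\beta$. In Sections 3–5 we therefore assume $\tau_0=1$ and $\beta>0$.

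The exponent $1/2$ cannot be exceeded.

**Proposition 2.2.** *Let $\tau_0>0$, $\beta\in\mathbb R$ and $1/2<\alpha\le1$. Let $f\in C^\alpha([0,T];L^\infty(\Omega))$ with $f(0)=0$. Then $CP(f)$ has a solution on some $[0,T']$, and one can take $T'=T$ if the norm of $f$ is small enough.*

*Proof.* Take $\tau_0=1$, and let $u$ solve the unconstrained problem $u_t-bu_{xx}=f$ with zero initial and boundary values. Extend $f$ oddly and 2-periodically in $x$, and put $\mathcal K(x,t):=(4\pi bt)^{-1/2}e^{-x^2/(4bt)}$. The usual formula for analytic semigroups [13, Section 4.3] reads
$$u_t(t)=\mathcal K(t)*f(t)+\int_0^t\mathcal K_t(t-s)*(f(s)-f(t))\,ds.$$
The $L^1(\mathbb R)$-norms of $\mathcal K_x(t)$ and $\mathcal K_{xt}(t)$ are at most $Ct^{-1/2}$ and $Ct^{-3/2}$. Hence $\|u_{xt}(t)\|\le C_\alpha|f|_{C^\alpha}t^{\alpha-1/2}$. As long as this is at most 1, $u$ solves (1.2). □

## 3 Some auxiliary results

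In this section we work on $\Omega_k$, with time variable $s$. No constant depends on $k$.

### 3.1 The stationary problem

Let $K$ be the set of $z\in H^1_0(\Omega_k;\mathbb C)$ with $|z_y|\le1$. Given $G\in L^\infty(\Omega_k;\mathbb C)$, consider
$$v\in K,\qquad\int v\cdot(v-z)\,dy\le\int G\cdot(v_y-z_y)\,dy,\quad\forall z\in K.\tag{3.1}$$

**Lemma 3.1.** *Problem* (3.1) *has a unique solution, denoted by $\mathcal V(G)$. A function $v\in K$ equals $\mathcal V(G)$ if and only if it has a primitive $\Gamma$ with*
$$(G+\Gamma)\cdot v_y=|G+\Gamma|\quad\text{a.e.}\tag{3.2}$$
*In that case $\|\Gamma\|\le\|G\|$ and $\|v\|\le2\|G\|^{1/2}$.*

*Proof.* Uniqueness follows from strict monotonicity, and (3.2) implies (3.1) by integration by parts.

Let $\Gamma$ minimize $\frac12\int|\Gamma_y|^2+\int|G+\Gamma|$ over $H^1(\Omega_k;\mathbb C)$. The Euler–Lagrange inclusion says that $\Gamma_y$ vanishes at the end points, and that $\Gamma_{yy}$ belongs a.e. to the subdifferential of $|\cdot|$ at $G+\Gamma$. Thus $v:=\Gamma_y$ lies in $K$ and satisfies (3.2). This proves existence and the characterization.

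Extend $\Gamma$ and $G$ evenly and periodically. Where $|\Gamma|>\|G\|$, (3.2) gives $\Gamma\cdot\Gamma_{yy}>0$, so $|\Gamma|^2$ is strictly convex there and cannot attain its maximum. Hence $\|\Gamma\|\le\|G\|$. By Taylor's formula, $\|\Gamma_y\|\le2\|\Gamma\|/r+r/2$ for all $r>0$, which gives the last bound. □

### 3.2 Amplification by a rotating force

Let $\kappa$ be the first positive zero of the Bessel function $J_0$, and put
$$\nu(y):=\exp(i\kappa\cos2\pi y).$$
This function is even and 1-periodic, and it has mean zero. Hence the solution $W$ of $W''=\nu$, $W(0)=W'(0)=0$, is 1-periodic, and $W'$ vanishes at the integers.

Let $\omega(s):=\omega(0)e^{-i\beta s/2}$ with $|\omega(0)|=1$, and put $n(y,s):=\omega(s)\nu(y)$. We study the equation
$$E_s=v_y-n,\qquad v=\mathcal V\big(\omega(\nu-W)-bE\big),\qquad\text{a.a. }s\in(0,\ell),\tag{3.3}$$
for $E\in W^{1,2}(0,\ell;L^2)$ with $E(0)\in L^\infty$. Since $|E_s|\le2$, any solution is Lipschitz with values in $L^\infty$.

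Let $P=P(y,s)$ be the orthogonal projection of $\mathbb C$ onto the line $i\mathbb Rn$. For fixed $s$, let $\gamma=\mathcal GZ$ denote the solution of
$$-\gamma_{yy}+P\gamma=Z\ \text{ in }\Omega_k,\qquad\gamma_y(0)=\gamma_y(k)=0.$$

**Lemma 3.2.** *The operator $\mathcal G$ is well defined on $L^\infty$, and $\|\mathcal GZ\|\le C[Z]$. Moreover, there is $\varepsilon_0\in(0,1]$ such that*
$$\int\varpi|\mathcal GZ|^2dy\le C\int\varpi|Z|^2dy$$
*for every weight $\varpi(y)=e^{-\varepsilon|y-y_0|}$ with $0<\varepsilon\le\varepsilon_0$ and $y_0\in\Omega_k$.*

*Proof.* The values of $\nu$ do not lie on one line through the origin, so a constant $\gamma$ with $P\gamma=0$ on a cell is zero. By compactness, on each cell
$$\int(|\gamma|^2+|\gamma_y|^2)\le C\int(|\gamma_y|^2+|P\gamma|^2).$$
By periodicity and rotation invariance, $C$ depends neither on the cell nor on $\omega$. The Lax–Milgram lemma now defines $\mathcal G$.

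Test the equation with $\varpi\gamma$, and integrate by parts on each cell in the term containing $Z$. Since $\varpi$ varies by a bounded factor on a cell,
$$\int\varpi(|\gamma|^2+|\gamma_y|^2)\le C\varepsilon\int\varpi|\gamma||\gamma_y|+C\sum_l\varpi(l)[Z]_l|\gamma|_{H^1(l-1,l)}.$$
For small $\varepsilon_0$, the left side is therefore at most $C\sum_l\varpi(l)[Z]_l^2$. This implies the weighted estimate. Taking $\varepsilon=\varepsilon_0$ and using $H^1\subset L^\infty$ on the cell of $y_0$, we also get $|\gamma(y_0)|\le C[Z]$. □

**Lemma 3.3.** *There is $\varepsilon_1>0$ such that, whenever $\|E\|\le\varepsilon_1$, the right side of* (3.3) *equals $L(s)E+\mathcal N(s,E)$, where*
$$L(s)E:=-P(bE)+P\mathcal GP(bE),\qquad\|\mathcal N(s,E)\|\le C\|E\|^2.$$
*Both terms are continuous in $(s,E)$ with respect to the $L^\infty$-norm.*

*Proof.* For $|z|\le1/2$ write $(n+z)/|n+z|=n+Pz+\mathcal Q(z)$. Then $\mathcal Q(0)=0$ and
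$$|\mathcal Q(z)-\mathcal Q(z')|\le C(|z|+|z'|)|z-z'|.$$
Put $\gamma:=\mathcal GP(bE)$. For small $\|E\|$, Lemma 3.2 shows that $\tilde\gamma\mapsto\gamma-\mathcal G\mathcal Q(\tilde\gamma-bE)$ is a contraction of the ball $\|\tilde\gamma-\gamma\|\le\|E\|$. Its fixed point depends continuously on $(s,E)$, and it satisfies $\|\tilde\gamma-\gamma\|\le C\|E\|^2$ and
$$\tilde\gamma_{yy}=P(\tilde\gamma-bE)+\mathcal Q(\tilde\gamma-bE).$$
With $G:=\omega(\nu-W)-bE$ and $\Gamma:=\omega W+\tilde\gamma$, this reads $\Gamma_{yy}=(G+\Gamma)/|G+\Gamma|$. Also $\Gamma_y$ vanishes at the end points. By Lemma 3.1, $v=\Gamma_y$. Hence $v_y-n=\tilde\gamma_{yy}$, and the assertion follows. □

Fix $\xi\in\mathbb C$ and $\mu>0$ with
$$\xi^2=\bar b/|b|,\qquad\mu=(|b|-1)/2.$$
Let $U(s,s')$ and $U_0(s,s')$ be the evolution operators on $L^\infty$ of $Z_s=L(s)Z$ and of $Z_s=-P(bZ)$, respectively.

The second equation can be solved explicitly. The function $Y:=\bar nZ$ satisfies
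$$Y_s=\frac{i\beta}2Y-i\operatorname{Im}(bY)=\frac12(\bar b\,\overline Y-Y).$$
Since $\bar b\bar\xi=|b|\xi$, we obtain for real functions $p,q$
$$U_0(s,s')\big(\xi n(s')(p+iq)\big)=\xi n(s)\big(e^{\mu(s-s')}p+ie^{-(\mu+1)(s-s')}q\big).\tag{3.4}$$
The next lemma shows that the non-local part of $L$ does not increase the growth rate $\mu$. The speed of rotation was chosen for this purpose.

**Lemma 3.4.** *Put $N:=1+\ell$. For $0\le s'\le s\le\ell$,*
$$\|U(s,s')Z\|\le CN^2e^{\mu(s-s')}\|Z\|,\qquad\|(U-U_0)(s,0)Z\|\le CN^3e^{\mu s}[Z].$$

*Proof.* We have $|1-b/|b||^2=4\mu/|b|$. Young's inequality therefore gives, for all $Z,Y\in\mathbb C$,
$$Z\cdot Y\le\mu|Z|^2+|b|^{-1}(|Y|^2+bZ\cdot Y).\tag{3.5}$$
Let $Z_s=LZ$ and $\gamma:=\mathcal GP(bZ)$. Then $Y:=Z_s=P(\gamma-bZ)=\gamma_{yy}$, so $|Y|^2+bZ\cdot Y=\gamma\cdot\gamma_{yy}$. With the weight of Lemma 3.2 and $\varepsilon:=\varepsilon_0/N$,
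$$\int\varpi\,\gamma\cdot\gamma_{yy}\le\frac{\varepsilon^2}4\int\varpi|\gamma|^2\le C\varepsilon^2\int\varpi|Z|^2.$$
By (3.5) and Gronwall's lemma,
$$\int\varpi|Z(s)|^2\le CNe^{2\mu(s-s')}\|Z(s')\|^2.$$
Since $y_0$ is arbitrary, (1.3) and Lemma 3.2 give
$$\|\gamma(s)\|\le C[Z(s)]\le CN^{1/2}e^{\mu(s-s')}\|Z(s')\|.$$
The first estimate follows from (3.4) and Duhamel's formula for $Z_s=-P(bZ)+P\gamma$.

For the second, write
$$(U-U_0)(s,0)Z=\int_0^sU(s,s')\,P\mathcal GP\big(bU_0(s',0)Z\big)\,ds'.$$
By (1.3) and (3.4), $[P(bU_0(s',0)Z)]\le Ce^{\mu s'}[Z]$. Now apply Lemma 3.2 and the first estimate. □

**Proposition 3.1.** *There is $\varepsilon_2>0$ with the following property. Let $E$ solve* (3.3)*, with $E(0)=\xi n(0)(p+iq)$ and $p,q$ real. Let $\rho>0$ satisfy $\|p\|\le\rho$, and put*
$$N:=1+\ell,\qquad\Lambda:=e^{\mu\ell},\qquad\eta:=[E(0)]+\|q\|^2+\Lambda\rho^2.$$
*If $N^3\eta\le\varepsilon_2\rho$, then*
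$$\|E(\ell)-\Lambda\xi n(\ell)p\|\le\Lambda^{-1}\|q\|+CN^3\Lambda\eta.$$

*Proof.* The hypothesis implies $\Lambda\rho\le\varepsilon_2$ and $\|q\|\le\varepsilon_2$. Put
$$r(s):=e^{-\mu s}\|E(s)-U_0(s,0)E(0)\|.$$
As long as $r\le\rho$, we have $\|E(s)\|\le2e^{\mu s}\rho+\|q\|\le3\varepsilon_2$. If $3\varepsilon_2\le\varepsilon_1$, Lemmas 3.3 and 3.4 then give
$$r(s)\le CN^3[E(0)]+CN^2\int_0^se^{-\mu s'}\|E(s')\|^2ds'\le CN^3\eta.$$
For small $\varepsilon_2$ this is at most $\rho/2$. By continuity the estimate holds on $[0,\ell]$, and (3.4) completes the proof. □

### 3.3 Formation of signs under a small force

Let $\operatorname{av}$ denote the mean value over $\Omega_k$.

**Proposition 3.2.** *Let $A,\lambda\in(0,1]$ and $C_*\ge1$. Let $a$ be a smooth complex function with $|a|=1$ and $|a_y|\le C_*$, and let $\Theta$ be real and measurable with $|\Theta|\le C_*$. Let $I$ be a bounded time interval, and let $v\in L^2(I;H^1_0)$ satisfy*
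$$v(s)=\mathcal V(G(s)),\qquad\|G(s)-Aa\Theta\|\le C_*A\lambda,\qquad\text{a.a. }s\in I.$$
*Put $w:=\bar a\,|I|^{-1}\int_Iv_y\,ds$. Then there is a real function $\chi$ with $|\chi|\le C$ and $|\chi_y|\le CA^{-1/2}$ such that, for $\Xi:=\Theta+\chi$,*
$$\operatorname{av}(|\Xi|-\Xi\operatorname{Re}w)\le C(\lambda+A^{1/4}),\qquad\operatorname{av}(\chi\operatorname{Re}w)\le C(\lambda+A^{1/4}).$$
*Here $C$ depends only on $C_*$.*

*Proof.* Let $v^0:=\mathcal V(Aa\Theta)$. Write its primitive from Lemma 3.1 as $\Gamma=Aa(\chi+i\tilde\chi)$, with $\chi,\tilde\chi$ real. By that lemma, $\chi$ and $\tilde\chi$ are bounded by $C$, and their derivatives by $CA^{-1/2}$.

We first show that $\tilde\chi$ is small. Write $a_y=i\vartheta a$ with $\vartheta$ real. Then
$$\Gamma_y\cdot(ia\tilde\chi)_y=A\big\{\tilde\chi_y(\tilde\chi_y+\vartheta\chi)-\vartheta\tilde\chi(\chi_y-\vartheta\tilde\chi)\big\}\ge-CA^{1/2}.$$
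Where $\tilde\chi\ne0$, (3.2) gives
$$\Gamma_{yy}\cdot(ia\tilde\chi)=\tilde\chi^2/|\Xi+i\tilde\chi|\ge\tilde\chi^2/C.$$
Integration by parts yields $\operatorname{av}\tilde\chi^2\le CA^{1/2}$, and hence
$$\operatorname{av}|\tilde\chi|\le CA^{1/4}.\tag{3.6}$$

Next, take $z=v^0$ in the inequality (3.1) for $v(s)$. Since $\int v^0\cdot(v-v^0)=-\int\Gamma\cdot(v_y-v^0_y)$, we get
$$\operatorname{av}|v-v^0|^2+\operatorname{av}\big((Aa\Theta+\Gamma)\cdot(v_y^0-v_y)\big)\le CA\lambda.$$
Both terms are non-negative by (3.2). Let $\hat v$ be the time average of $v$, so that $\hat v_y=aw$. Averaging in $s$ gives
$$\operatorname{av}|\hat v-v^0|^2\le CA\lambda,\qquad\operatorname{av}\big(|\Xi+i\tilde\chi|-(\Xi+i\tilde\chi)\cdot w\big)\le C\lambda.$$
Moreover,
$$A\operatorname{av}\big((\chi+i\tilde\chi)\cdot w\big)=-\operatorname{av}(v^0\cdot\hat v)\le\tfrac14\operatorname{av}|\hat v-v^0|^2\le CA\lambda.$$
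Since $|w|\le1$, both assertions follow from (3.6). □

## 4 Construction of the force

For $j\in\mathbb N$ put
$$\lambda_j:=2^{-j},\qquad k_1:=1,\qquad k_{j+1}:=\lambda_j^{-7}k_j,\qquad R_j:=k_j^{-2}.$$
Thus $k_j=2^{7j(j-1)/2}$ and $R_{j+1}=\lambda_j^{14}R_j$. When $j$ is fixed we write $\lambda=\lambda_j$, and we omit $j$ from objects used only within one stage.

**The stages.** Define
$$\ell_1:=\frac3\mu\log\frac1\lambda,\qquad\ell_2:=\lambda^{14},\qquad\ell_3:=\frac{12}\mu\log\frac1\lambda,\qquad L_j:=\ell_1+\ell_2+\ell_3+6\lambda^{21},$$
and $t_j:=\sum_{l\ge j}L_lR_l$. Then $L_j\le Cj$ and $t_j\le CjR_j$.

Stage $j$ is the time interval $[t_{j+1},t_j]$, so larger indices correspond to earlier times. Its rescaled variables are
$$y=k_jx\in\Omega_{k_j},\qquad s=(t-t_{j+1})/R_j\in[0,L_j].$$
Divide $[0,L_j]$ into three consecutive parts of lengths $\ell_d+2\lambda^{21}$, $d=1,2,3$. Let $I_d=[s_d,s_d+\ell_d]$ be the concentric subinterval of the $d$-th part. Choose a smooth function $\zeta_d:\mathbb R\to[0,1]$, supported in the interior of that part, with $\zeta_d=1$ on $I_d$ and $|\zeta_d'|\le C\lambda^{-21}$.

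**The rotations on $I_1$ and $I_3$.** Put
$$\omega_1(s):=e^{-i\beta(s-s_1)/2},\qquad\omega_*:=\omega_1(s_1+\ell_1),$$
$$\omega_3(s):=-i\omega_*e^{-i\beta(s-s_3)/2},\qquad\hat\omega_j:=\omega_3(s_3+\ell_3),$$
and $\phi_j:=\zeta_1\omega_1+\zeta_3\omega_3$. Because of the factor $-i$, the second rotation damps the component that the first one has amplified.

**The small force on $I_2$.** Put
$$A:=\frac\beta4\lambda^{13},\qquad a(y):=-\frac b{|b|}\xi\omega_*\nu(y),$$
and define the real functions
$$c_j(x):=\big(\hat\omega_{j+1}\nu(k_{j+1}x)\big)\cdot\nu(k_jx),\qquad r_j(x):=\frac12\cos(2\pi\lambda^{-1}k_{j+1}x).$$
The number $\hat\omega_{j+1}$ depends only on $j$ and $\beta$, so the definition is not circular.

**The force.** For $s\in\mathbb R$ let
$$X_j(y,s):=\nu(y)\int_0^s\phi_j(s')\,ds',$$
$$\Phi_j(y,s):=bX_j(y,s)+\phi_j(s)(\nu-W)(y)+\zeta_2(s)Aa(y)\,(c_jr_j)(y/k_j).$$
Evaluating each summand in its own rescaled variables, we define functions of $(x,t)$ by
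$$X:=\sum_{j\ge m}R_jX_j,\qquad F:=\sum_{j\ge m}R_j\Phi_j,\qquad f_m:=-F_x.\tag{4.1}$$

*Proof of Theorem* 2.1(I). The function $\Phi_j$ vanishes for $s\le0$ and is independent of $s$ for $s\ge L_j$. Together with its derivatives $\partial_y$, $\partial_y^2$, $\partial_s$ and $\partial_s\partial_y$, it is bounded by $C\lambda_j^{-21}$.

The $j$-th summand of $f_m$ is $-k_j^{-1}\partial_y\Phi_j$. It vanishes at $t=0$. By interpolation, its norm in $C^{2\alpha,\alpha}(\overline Q)$ is at most $C\lambda_j^{-21}k_j^{2\alpha-1}$. The norm of its time derivative in $L^p(0,T;V^*)$ is at most $C\lambda_j^{-21}(jR_j)^{1/p}$. Since $k_j$ grows faster than any exponential, both bounds are summable for $\alpha<1/2$ and $p<\infty$. This proves (I). □

## 5 Non-existence of solutions

Suppose that $u$ solves $CP(f_m)$ on some $[0,T']$. In this section $j$ is always sufficiently large. In particular, $j\ge m$ and $t_j\le T'$.

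In the variables of stage $j$ put
$$E:=R_j^{-1}(u_x-X),\qquad v:=k_ju_t.$$
Then $v_y=u_{xt}$, and (1.2) and (4.1) give, for a.a. $s\in(0,L_j)$,
$$E_s=v_y-\phi_j\nu,\qquad v=\mathcal V(G),\qquad G=\phi_j(\nu-W)+\zeta_2Aa\,c_jr_j-bE.\tag{5.1}$$
On $I_1$ and $I_3$ this is (3.3). Since $|E_s|\le2$, the change of $E$ across the gaps around the intervals $I_d$ is $O(\lambda^{21})$.

The pattern produced by stage $j$ is described by
$$w_j:=\frac{\bar a}{\ell_2}\int_{I_2}v_y\,ds,\qquad\theta_j:=\operatorname{Re}w_j+\beta^{-1}\operatorname{Im}w_j,$$
which we also regard as functions of $x$. Note that $|w_j|\le1$ and $|\theta_j|\le C$.

The first lemma shows that $\theta_j$ oscillates rapidly and determines the state at the end of the stage, whatever happened earlier.

**Lemma 5.1.** *For every real function $\eta$ of bounded variation on $\Omega$,*
$$\Big|\int_\Omega\theta_j\eta\,dx\Big|\le C\lambda_j^5\big(\|\eta\|+k_j^{-1}\operatorname{Var}\eta\big).\tag{5.2}$$
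*Moreover,*
$$(u_x-X)(x,t_j)=R_j\lambda_j^2\Big(\frac\beta{|b|}\xi\hat\omega_j\nu(k_jx)\theta_j(x)+O(\lambda_j)\Big).\tag{5.3}$$

*Proof.* *Step 1: the incoming state.* For $t\le t_{j+1}$ we have $|u_x|\le t$ and $|X|\le t$. Hence $|F-bu_x|\le CjR_{j+1}$. Lemma 3.1, applied on $\Omega$, gives $|u_t|\le C(jR_{j+1})^{1/2}$, and so
$$|u(x,t_{j+1})|\le C(jR_{j+1})^{3/2}.$$
The same bound holds for $\int_0^xX(x',t_{j+1})\,dx'$, because $\nu$ has a bounded primitive. After rescaling,
$$\|E(0)\|\le Cj\lambda^{14},\qquad[E(0)]\le Cj^{3/2}\lambda^{21}.$$
Consequently $\|E(s_1)\|\le\lambda^{13}$ and $[E(s_1)]\le\lambda^{20}$.

*Step 2: the first rotation.* Put $p:=E(s_1)\cdot(\xi\nu)$. Then $\|p\|\le\lambda^{13}$ and $[p]\le C\lambda^{20}$. Apply Proposition 3.1 on $I_1$ with
$$\rho=\lambda^{13},\qquad\Lambda=\lambda^{-3},\qquad N\le Cj,\qquad\eta\le3\lambda^{20}.$$
The error is at most $\lambda^{16}+Cj^3\lambda^{17}$. Therefore
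$$E(s_2)=\lambda^{-3}p\,\xi\omega_*\nu+O(\lambda^{16}).\tag{5.4}$$

*Step 3: the interval $I_2$.* By (5.1) and (5.4), $\|G\|\le C\lambda^{10}$ on $I_2$. Lemma 3.1 gives $\|v\|\le C\lambda^5$ there. By (1.3),
$$[w_j]+[\theta_j]\le C\lambda^5.$$
Integrating by parts on each cell and summing, we obtain (5.2).

*Step 4: the second rotation.* On $I_2$ the function $E$ changes by $\lambda^{14}aw_j$. Since $\omega_3(s_3)=-i\omega_*$, (5.4) gives
$$E(s_3)=\xi\omega_3(s_3)\nu\Big(i\lambda^{-3}p-i\lambda^{14}\frac b{|b|}w_j+O(\lambda^{16})\Big).$$
The real part of the bracket is $\lambda^{14}\beta|b|^{-1}\theta_j+O(\lambda^{16})$, and its imaginary part is $O(\lambda^{10})$. The bounds on $[p]$ and $[w_j]$ give $[E(s_3)]\le C\lambda^{16}$.

We can thus apply Proposition 3.1 on $I_3$ with $\rho=C\lambda^{14}$, $\Lambda=\lambda^{-12}$ and $\eta\le C\lambda^{16}$. The result is
$$E(L_j)=\lambda^2\frac\beta{|b|}\xi\hat\omega_j\nu\,\theta_j+O(j^3\lambda^4),$$
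which implies (5.3). □

The next lemma relates consecutive patterns.

**Lemma 5.2.** *There are real functions $\chi_j$ on $\Omega$ with $|\chi_j|\le C$ and $|\chi_j'|\le Ck_{j+1}$ such that the functions*
$$\Xi_j:=c_j(\theta_{j+1}+r_j)+\chi_j$$
*satisfy*
$$\int_\Omega(|\Xi_j|-\Xi_j\operatorname{Re}w_j)\,dx\le C\lambda_j,\qquad\int_\Omega\chi_j\operatorname{Re}w_j\,dx\le C\lambda_j.\tag{5.5}$$

*Proof.* Apply (5.3) with index $j+1$. Since $R_{j+1}\lambda_{j+1}^2=R_j\lambda^{16}/4$, the function $p$ in (5.4) satisfies
$$p=\frac\beta{4|b|}\lambda^{16}\big(c_j\theta_{j+1}+O(\lambda)\big).$$
On $I_2$ we have $E=E(s_2)+O(\lambda^{14})$. By (5.1) and (5.4),
$$G=Aa\,c_j(\theta_{j+1}+r_j)+O(\lambda^{14})\quad\text{on }I_2.$$
Proposition 3.2 now gives (5.5), because $A^{1/4}\le C\lambda$. In the variable $x$, the bound on the derivative becomes $Ck_jA^{-1/2}\le Ck_{j+1}$. □

We shall use the elementary estimate
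$$|\{x\in(0,1)\ ;\ |\cos2\pi x-r|\le\varepsilon\}|\le C\varepsilon^{1/2},\qquad r\in\mathbb R,\ \varepsilon>0.\tag{5.6}$$

**Lemma 5.3.** *We have $|c_j|\le1$, $|c_j'|\le Ck_{j+1}$, $\operatorname{Var}(\operatorname{sgn}c_j)\le Ck_{j+1}$ and*
$$|\{|c_j|\le\varepsilon\}|\le C(\varepsilon+\lambda_j^7)^{1/2},\qquad\varepsilon>0.\tag{5.7}$$

*Proof.* The first two bounds follow from
$$c_j(x)=\cos\big(\kappa\cos2\pi k_{j+1}x-\kappa\cos2\pi k_jx+\arg\hat\omega_{j+1}\big).$$
The argument of the outer cosine is a trigonometric polynomial of degree $k_{j+1}$, whose range has length at most $4\kappa$. Hence $c_j$ has at most $Ck_{j+1}$ zeros.

If $|c_j|\le\varepsilon$, this argument is within $C\varepsilon$ of one of boundedly many numbers. Over one period of its first term, its second term varies by at most $C\lambda_j^7$. Applying (5.6) on each such period gives (5.7). □

The oscillation $r_j$ was put into the force in order to obtain the following lemma.

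**Lemma 5.4.** *Put $\sigma_j:=\operatorname{sgn}\operatorname{Re}w_j$. Then*
$$\int_\Omega\big(|\theta_j-\sigma_j|+|\operatorname{Re}w_j-\sigma_j|\big)\,dx\le C\lambda_j^{1/16}.\tag{5.8}$$

*Proof.* Put $\delta_j:=\lambda_j^{1/4}$ and
$$B_j:=\{|\operatorname{Re}w_j|<1-\delta_j^2\},\qquad D_j:=\{|\Xi_j|\le\delta_j\}.$$
Outside $B_j$ we have $|\operatorname{Im}w_j|\le2\delta_j$, so the integrand in (5.8) is at most $C\delta_j$ there. It suffices to prove $|B_j|\le C\delta_j^{1/4}$.

The first integrand in (5.5) is non-negative, and it is at least $\delta_j^3$ on $B_j\setminus D_j$. Hence
$$|B_j\setminus D_j|\le C\delta_j.\tag{5.9}$$

On $D_j\setminus B_{j+1}$ we have $|c_j(\pm1+r_j)+\chi_j|\le C\delta_j$ for one of the two signs. Divide $\Omega$ into periods of $r_j$. On each of them, $c_j$ and $\chi_j$ vary by at most $C\lambda_j$. By (5.7), the periods on which $|c_j|\le\delta_j^{1/2}$ everywhere have total length at most $C\delta_j^{1/4}$. On any other period, the above inequality puts $r_j$ within $C\delta_j^{1/2}$ of one of two constants. Thus (5.6) yields
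$$|D_j\setminus B_{j+1}|\le C\delta_j^{1/4}.\tag{5.10}$$

We claim that $D:=\bigcap_{l\ge j}D_l$ is a null set. We have the identity
$$c_lr_l\,\Xi_l=\tfrac18c_l^2+c_l^2r_l\theta_{l+1}+c_l^2\big(r_l^2-\tfrac18\big)+c_l\chi_lr_l.$$
The last three terms are uniformly bounded, and their integrals over any interval tend to zero as $l\to\infty$. For the first of them this follows from (5.2), since $\operatorname{Var}(c_l^2r_l)\le C\lambda_l^{-1}k_{l+1}$. For the other two, note that $r_l^2-\frac18$ and $r_l$ have mean zero over each period, while their coefficients vary by at most $C\lambda_l$ there.

These three terms therefore tend to zero weakly-$*$ in $L^\infty(\Omega)$. The left side tends to zero uniformly on $D$, so $\int_Dc_l^2\,dx\to0$. By (5.7) this implies $|D|\le C\varepsilon^{1/2}$ for every $\varepsilon>0$, which proves the claim.

Finally,
$$B_j\subset D\cup\bigcup_{l\ge j}\big((B_l\setminus D_l)\cup(D_l\setminus B_{l+1})\big).$$
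Summing (5.9) and (5.10) gives $|B_j|\le C\delta_j^{1/4}$. □

*Proof of Theorem* 2.1(II). Put $e_j:=\operatorname{sgn}c_j$. Since $\Xi_je_j\sigma_{j+1}\le|\Xi_j|$, the two inequalities (5.5) give
$$\int_\Omega c_j(\theta_{j+1}+r_j)(e_j\sigma_{j+1}-\operatorname{Re}w_j)\,dx\le C\lambda_j+\Big|\int_\Omega\chi_je_j\sigma_{j+1}\,dx\Big|.$$
By Lemmas 5.2 and 5.3, $\operatorname{Var}(\chi_je_j)\le Ck_{j+1}$. Hence (5.2) and (5.8) bound the right side by $C\lambda_j^{1/16}$. Using (5.8) on the left side as well, we get
$$\int_\Omega|c_j|(\sigma_{j+1}+r_j)(\sigma_{j+1}-e_j\sigma_j)\,dx\le C\lambda_j^{1/16}.$$
The integrand vanishes where $\sigma_{j+1}=e_j\sigma_j$. Elsewhere it is at least $|c_j|$, because $|r_j|\le1/2$. By (5.7) with $\varepsilon=\lambda_j^{1/32}$,
$$|\{\sigma_{j+1}\ne e_j\sigma_j\}|\le C\lambda_j^{1/64}.\tag{5.11}$$

Fix a large $j_0$, and put $\Pi_j:=e_{j_0}\cdots e_{j-1}$ for $j>j_0$. The right side of (5.11) is summable. Hence $\Pi_j\sigma_j$ converges in $L^1(\Omega)$ to a function $\sigma$ with $|\sigma|=1$ a.e.

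On the other hand, Lemma 5.3 gives $\operatorname{Var}\Pi_j\le C\sum_{l\le j}k_l\le Ck_j$. By (5.2) and (5.8), for every interval $I\subset\Omega$,
$$\Big|\int_I\Pi_j\sigma_j\,dx\Big|\le C\lambda_j^5+C\lambda_j^{1/16}\to0.$$
Thus $\sigma=0$ a.e. This contradiction proves the theorem. □

## 6 Applications

Let $\tau_0>0$ and $\beta\ne0$ throughout this section.

### 6.1 The singular optimal control problem

For $M>0$, the control space $\mathcal F_M$ of [9] consists of the functions whose norms in $W^{1,2}(0,T;V^*)$ and in $L^2(0,T;H)$ are both at most $M$. Given $u_{ad}\in L^2(0,T;V)$, the cost is
$$J(f):=\inf_{u\in\mathcal S(f)}\Big\{\frac12\int_0^T|u-u_{ad}|_V^2\,dt+\frac12\int_0^T|f|_{V^*}^2\,dt\Big\},$$
where $\mathcal S(f)$ is the set of solutions to $CP(f)$ on $[0,T]$. Under $(g1)$ this cost is finite on all of $\mathcal F_M$.

**Proposition 6.1.** *For every $M>0$, the controls with $\mathcal S(f)=\emptyset$, and hence $J(f)=\infty$, are dense in $\{f\in\mathcal F_M\ ;\ f(0)=0\}$ for the norm of $W^{1,2}(0,T;V^*)\cap L^2(0,T;H)$.*

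*Proof.* Let $f$ belong to this set, and let $0<s<\min\{1,T\}$. Put $f^s(t):=f(t-s)$ for $t\ge s$, and $f^s(t):=0$ otherwise. Then $f^s\in\mathcal F_M$, and $f^s\to f$ as $s\downarrow0$.

By Theorem 2.1(I) there is $m$ with $f_m\in\mathcal F_{sM}$. The control $(1-s)f^s+f_m$ belongs to $\mathcal F_M$, vanishes at $t=0$, and tends to $f$ as $s\downarrow0$. It coincides with $f_m$ on $[0,s]$, so it has no state. □

### 6.2 The approximate state systems

For $\varepsilon>0$ and $h\in L^2(0,T;V)$, the approximate system [9, (5.19)] is obtained by adding
$$\varepsilon\int_\Omega(u_{xt}-h_x)\cdot(u_{xt}-z_x)\,dx$$
to the left side of (1.2). We denote it by $CP^\varepsilon(f,h)$. It has a unique solution on $[0,T]$, because $(-\varepsilon\partial_x^2+\partial_*\psi)^{-1}$ is Lipschitz from $V^*$ to $V$.

**Proposition 6.2.** (I) *Let $f\in L^2(0,T;V^*)$ satisfy $\mathcal S(f)=\emptyset$, as the controls in Proposition* 6.1 *do. Let $\{h_\varepsilon\}$ be bounded in $L^2(0,T;V)$, and let $u_\varepsilon$ solve $CP^\varepsilon(f,h_\varepsilon)$. Then $\{u_\varepsilon\}$ is bounded in $W^{1,\infty}(0,T;V)$, but it converges strongly in $L^2(0,T;V)$ along no sequence $\varepsilon\downarrow0$.*

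(II) *Both $\{f\ ;\ \mathcal S(f)\ne\emptyset\}$ and $\{f\ ;\ \mathcal S(f)=\emptyset\}$ are dense in $L^2(0,T;V^*)$.*

*Proof.* The bound in (I) follows from $u_\varepsilon'\in K_0$. Suppose that $u_\varepsilon\to u$ in $L^2(0,T;V)$ along a sequence. Then the convergence also holds weakly in $W^{1,2}(0,T;V)$, so $u(0)=0$ and $u'\in K_0$ a.e.

Integrate the approximate inequality in time, with a measurable test function $z(t)\in K_0$. The added term tends to zero. The term containing $b$ converges, because one factor converges strongly and the other weakly. The term containing $\tau_0$ is weakly lower semicontinuous. Thus $u$ satisfies the integrated form of (1.2). Localizing in time gives $u\in\mathcal S(f)$, a contradiction.

For (II), let $f\in L^2(0,T;V^*)$. The solution $u_\varepsilon$ of $CP^\varepsilon(f,0)$ solves $CP(f_\varepsilon)$ with $f_\varepsilon:=f+\varepsilon(u_\varepsilon)_{xxt}$, and $|f_\varepsilon(t)-f(t)|_{V^*}\le\varepsilon$. Hence the first set is dense. Replacing $f$ by the force $f_1$ of Theorem 2.1 on a short initial interval shows that the second set is dense. □

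**Remark 6.1.** Parts (I) and (II) show, respectively, that [9, Proposition 5.2(I)] and [9, Proposition 4.1] become false when $(g1)$ is replaced by any smallness condition on the Lipschitz constant of $g$. These are the compactness statements behind the convergence and existence theorems for optimal controls in [9]. We do not decide whether the infimum of $J$ over $\mathcal F_M$ is attained when $\beta\ne0$.
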